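# A TOTAL VARIATION BOUND FOR RANDOM SUBSAMPLES OF DEPENDENT OBSERVATIONS AND NONPARAMETRIC ESTIMATION OF A NOISE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The problem of converting dependent observations into an independent sample is considered. From $N$ observations having conditional densities, $m$ are deleted at random and the rest are shuffled. The total variation distance between the result and an independent sample with density $f$ is bounded through the Hellinger distance between $f$ and a randomly weighted average of the conditional densities. The bound needs no mixing, Markov or stationarity assumption.

For noise with a sufficiently regular density, observed with predictable shifts $g_t$, the distance tends to zero for some $m=o(N)$ if $\sum g_t=o_P(\sqrt N)$ and $\sum|g_t|^4=o_P(1)$. Neither $o_P$ can be replaced by $O_P$. Every statistical procedure then keeps its limit law and its asymptotic risk under bounded loss. The results are applied to a class of mixing sequences and, under moment and root conditions, to autoregressions of finite and infinite order.

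**Keywords:** Non-parametric identification, dependent observations, total variation, ratio estimation, autoregressive models.

## 1. INTRODUCTION

A recurring question in the estimation of a probability density function (p.d.f.), its derivatives and their ratios is when dependent observations may be treated as independent and identically distributed (i.i.d.).

The question is usually settled for one statistic at a time. Kernel estimators under mixing were studied by Tran (1990) and Masry (1991). Statistics of residuals were studied by Boldin (1982), Robinson (1986) and Efromovich (2005).

Koshkin and Vasil'iev (2002) considered i.i.d. noise observed with unknown predictable shifts. They showed that, if the shifts decay, regularized kernel estimators of derivative ratios have the same leading mean square error as for the noise itself. They applied this to autoregression.

The same question has to be answered anew for other procedures, such as:

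— bandwidth selection and confidence sets for modes;

— estimation of the Fisher information and the logarithmic derivative;

— estimators attaining exact minimax constants;

— goodness-of-fit tests and shape-constrained estimators.

A bound in total variation treats all procedures together. For the sample in its original order such bounds are classical (Kabanov, Liptser and Shiryaev, 1986). They require the *sum of the squared Hellinger distances* between the conditional p.d.f.'s and the target to be small, which typically fails for both mixing sequences and residuals.

The closest earlier results disregard the order. Neumann (1998) coupled weakly dependent and independent samples so that their kernel estimators are close. De Bernardini, Gallesco and Popov (2018) obtained a total variation bound for the occupation measure of a Markov chain whose transition density is regular and uniformly close to the invariant one. Han and Niles-Weed (2024) compared shuffled independent observations with an i.i.d. sample from their average law.

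In this paper the conditional p.d.f.'s may depend arbitrarily on the past. It is shown that, after random deletion and shuffling, it suffices to control the *distance from their randomly weighted average* to the target (Theorem 1). Three consequences are obtained.

— For regular noise, predictable shifts of size $o(N^{-1/4})$ with average $o(N^{-1/2})$ become undetectable (Theorem 2). For the ordered sample the critical size is $N^{-1/2}$.

— Under a summable mixing condition on the conditional p.d.f.'s, every rate of convergence in probability for i.i.d. data holds for the subsample (Theorem 3).

— Under moment, regularity and root conditions, subsampled prediction errors of an autoregression are asymptotically an i.i.d. sample of its noise (Theorems 4 and 5).

The proof has two steps. The dependent sample is first completed to an i.i.d. one by adding points that compensate its accumulated bias. This step is a finite-sample form of the Poisson embedding used by Neumann (1998) and of the soft local times of Popov and Teixeira (2015). The decomposition of Hoeffding (1948) then shows that deleting points is at least as effective as adding independent ones. Subsampling was used against adaptivity, in a different contamination problem, by Blanc and Valiant (2024).

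## 2. PROBLEM SETTING

Let $z_1,\dots,z_N$ take values in a standard Borel space $\mathcal X$ with a $\sigma$-finite measure $\mu$, and be adapted to a filtration $\{\mathcal F_t\}$. Assume that $z_t$ has a conditional p.d.f. $f_t$ given $\mathcal F_{t-1}$. The whole array may depend on $N$. Let $f$ be a nonrandom p.d.f. and $P_f$ its law.

Fix $1\le m<N$ and put $n=N-m$. The *subsample*
$$Y=(Y_1,\dots,Y_n)$$
is drawn from $z_1,\dots,z_N$ uniformly without replacement, independently of everything else. Its construction uses no knowledge of $f$ or $f_t$. Put
$$d_N=\sup_A|P(Y\in A)-P_f^n(A)|.$$
For $U\subset\mathcal X$, let $d_N(U)$ be the same distance after every coordinate outside $U$ is replaced by a fixed symbol $*$. Thus $d_N(\mathcal X)=d_N$.

**Definition 1.** The subsample is

(i) *asymptotically i.i.d.* if $d_N\to0$;

(ii) *locally i.i.d.* if $d_N(U_N)\to0$ whenever $P_f(U_N)\to0$;

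(iii) *contiguous* if $P_f^n(A_N)\to0$ implies $P(Y\in A_N)\to0$.

The principal example is the model of Koshkin and Vasil'iev (2002),
$$z_t=\varepsilon_t+g_t\in R^s. \tag{1}$$
Here $\varepsilon_t$ has p.d.f. $f$ and is independent of $\mathcal F_{t-1}$, while $g_t$ is unobserved and $\mathcal F_{t-1}$-measurable. In this model $f_t=f(\cdot-g_t)$.

A prime denotes transposition, and $\chi$ is an indicator. The constant $C$ may change from line to line.

## 3. PROPERTIES OF THE SUBSAMPLE $Y$

Let $w=(w_1,\dots,w_N)$ be uniform on the probability simplex and independent of $\mathcal F_N$. These weights are used only in the analysis. Their second moments give, for any fixed vectors $a_t$,
$$E\Big|\sum w_ta_t\Big|^2=\frac{|\sum a_t|^2+\sum|a_t|^2}{N(N+1)}. \tag{2}$$

Put
$$\bar f=\sum_{t=1}^Nw_tf_t,\qquad \Delta(U)=\frac{N^2}{m}\int_U\big(\sqrt{\bar f}-\sqrt f\big)^2d\mu,\qquad \Delta=\Delta(\mathcal X),$$
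$$\Xi=N\int\Big(\bar f-\big(1+\tfrac m{8N}\big)f\Big)_+d\mu .$$

**Theorem 1.** *There is an absolute constant $C$ with the following properties.*

*(i) If $U=\mathcal X$ or $P_f(U)\le1/2$, then*
$$d_N(U)^2\le C\,E\min\{1,\Delta(U)\}+Ce^{-m/6}. \tag{3}$$

*(ii) For every measurable $A\subset\mathcal X^n$ and every $\lambda>0$,*
$$P(Y\in A)\le e^{C\lambda}P_f^n(A)^{1/2}+P(\Delta>\lambda)+C\,E\min\{1,\Xi\}+Ce^{-m/6}. \tag{4}$$

Two lemmas are needed. Put $M=N+m$. Below, $i=(i_1,\dots,i_N)$ runs over the $M!/m!$ ordered tuples of distinct elements of $\{1,\dots,M\}$. Norms in this section are $L_2$ norms with respect to powers of $P_f$.

For a measurable function $D\ge0$ on $\mathcal X^N$, put
$$D^+(y_1,\dots,y_M)=\frac{m!}{M!}\sum_iD(y_{i_1},\dots,y_{i_N}).$$
Let $D^-$ be obtained by symmetrizing $D$ and integrating out $m$ arguments against $P_f$. If $D$ is a likelihood ratio, $D^+$ corresponds to adding $m$ independent observations and shuffling. Likewise, $D^-$ corresponds to deleting $m$ observations and shuffling.

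**Lemma 1.** $\|D^-\|\le\|D^+\|$.

*Proof.* One may assume that $D$ is symmetric and $\|D^+\|<\infty$. Then $\|D\|<\infty$, because $D\ge0$. The Hoeffding decomposition is the orthogonal sum
$$D(y)=\sum_{k=0}^N\ \sum_{I\subset\{1,\dots,N\},\,|I|=k}h_k(y_I),$$
where $h_k$ is symmetric and has mean zero in each argument.

The function $D^-$ consists of the terms with $I\subset\{1,\dots,n\}$. In $D^+$, each $k$-element subset of $\{1,\dots,M\}$ appears with coefficient $\binom Nk/\binom Mk$. Hence
$$\|D^-\|^2=\sum_k\binom nk\|h_k\|^2,\qquad \|D^+\|^2=\sum_k\frac{\binom Nk^2}{\binom Mk}\|h_k\|^2.$$
Finally, $\binom nk\binom Mk\le\binom Nk^2$, since $(N-m-j)(N+m-j)\le(N-j)^2$. ∎

**Lemma 2.** *Let $r_t(\cdot\mid x_1,\dots,x_{t-1})$, $t\le N$, be finite nonnegative functions. Fix $0<c<1$ and $y\in\mathcal X^M$. For a tuple $i$ and $v\in(0,\infty)^N$, write*
$$r_t=r_t(\cdot\mid y_{i_1},\dots,y_{i_{t-1}}),\qquad R_t=\sum_{j\le t}v_jr_j.$$
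*Then*
$$\sum_i\int\prod_{t=1}^N\Big[r_t(y_{i_t})\chi\{R_t(y_{i_t})\le c\}\Big]\prod_{j\notin i}\big[1-\min\{R_N(y_j),c\}\big]\,dv\le1. \tag{5}$$

*Proof.* Let $V_1,\dots,V_M$ be independent, each with density one on $(0,c]$ and mass $1-c$ at $+\infty$. Only tuples with all $r_t(y_{i_t})>0$ contribute to (5). For such a tuple, let $E_i$ be the event that for some $v\in(0,\infty)^N$
$$V_{i_t}=R_t(y_{i_t})\quad(t\le N),\qquad V_j>R_N(y_j)\quad(j\notin i).$$
The map $v\mapsto(R_t(y_{i_t}))_{t\le N}$ is linear and triangular, with determinant $\prod_tr_t(y_{i_t})$. So the term of (5) indexed by $i$ equals $P(E_i)$.

On $E_i$, every $j\notin\{i_1,\dots,i_t\}$ satisfies $V_j>R_t(y_j)$. Therefore $i_t$ is the unique minimizer of
$$\frac{V_j-R_{t-1}(y_j)}{r_t(y_j)},\qquad j\notin\{i_1,\dots,i_{t-1}\},$$
and $v_t$ is the minimum. Here a zero denominator gives $+\infty$. By induction on $t$, the vector $V$ determines $i$. The events $E_i$ are thus disjoint. ∎

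*Proof of Theorem 1.*

*Step 1. Reduction.* The assertions depend only on the joint law of $(f_1,z_1,\dots,f_N,z_N)$, with $f_t$ regarded as an element of the separable space $L_1(\mu)$. Any probability kernel into a Borel space can be realized with an independent uniform variable (Kallenberg, 2002, Lemma 3.22).

This law can therefore be generated from independent uniform variables $u_1,\dots,u_N$. At step $t$, one takes $f_t$ to be a function of $u_1,\dots,u_t,z_1,\dots,z_{t-1}$ and draws $z_t$ from $f_t$. Both (3) and (4) are preserved under averaging over the $u_t$, the first by convexity. So assume that $f_t$ is a nonrandom function of $z_1,\dots,z_{t-1}$.

*Step 2. The weights.* Let $S_1<\dots<S_N$ be the $N$ smallest of $M$ independent uniform points of $[0,1]$, independent of the data. Put
$$S_0=0,\quad v_t=S_t-S_{t-1},\quad S=S_N,\quad \theta=m/M,\quad c=1-\theta/4.$$
The vector $v$ has density $(M!/m!)(1-S)^m$ on $\{v_t>0,\ S<1\}$. Hence one may take $w=v/S$.

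Let $\Omega_0$ be the event
$$1-S_t\ge\frac{M-t+1}{2M}\quad(t\le N),\qquad 1-S\le2\theta .$$
With $j=M-t+1$, the inequality indexed by $t$ fails with probability $P\{\mathrm{Bin}(M,j/(2M))\ge j\}\le e^{-j/6}$. The last one fails with probability $P\{\mathrm{Bin}(M,2\theta)\le m\}\le e^{-m/4}$. Thus $P(\Omega_0^c)\le Ce^{-m/6}$. On $\Omega_0$ one has $\theta/2\le1-S\le2\theta$.

*Step 3. Truncation.* Put $\Phi_t=\sum_{j\le t}v_jf_j$, so that $\Phi_N=S\bar f$. Let
$$\Omega_1=\{\Phi_t(z_t)\le cf(z_t)\ \text{for all }t\le N\}.$$
Given $(v_j,z_j)_{j<t}$, the variables $v_t$ and $z_t$ are independent, and $v_t$ has hazard rate
$$a_t(u)=\frac{M-t+1}{1-S_{t-1}-u}.$$
Consequently, under this conditioning, $E\,b(v_t)=E\int_0^{v_t}a_t(u)b(u)\,du$ for every $b\ge0$. Put
$$p_t(u)=\int f_t\,\chi\{\Phi_{t-1}+uf_t>cf\}\,d\mu,$$
$$J_t(u)=\sum_{j<t}\int_0^{v_j}a_jp_j+\int_0^ua_tp_t,\qquad J=J_N(v_N).$$
Then
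$$
\begin{aligned}
P(\Omega_1^c,\ J\le1)&\le\sum_tE\,p_t(v_t)\chi\{J_t(v_t)\le1\}\\
&=E\sum_t\int_0^{v_t}a_t(u)p_t(u)\chi\{J_t(u)\le1\}\,du=E\min\{1,J\}.
\end{aligned}
$$
Hence $P(\Omega_1^c)\le2E\min\{1,J\}$.

The integral $\int_0^{v_t}p_t$ is the increment of $\int(\Phi_t-cf)_+d\mu$ at step $t$. On $\Omega_0$ one has $a_t\le2M$ on $[0,v_t]$, and $c/S\ge1+\theta/4\ge1+m/(8N)$. So on $\Omega_0$
$$J\le2M\int(S\bar f-cf)_+d\mu\le4\Xi .$$
It follows that
$$P\big((\Omega_0\cap\Omega_1)^c\big)\le C\,E\min\{1,\Xi\}+Ce^{-m/6}. \tag{6}$$

Put $a=m/(8N)$. Where $\bar f>(1+a)f$, one has $\sqrt{\bar f}-\sqrt f\ge a\sqrt{\bar f}/4$, and so $\bar f-f\le(8/a)(\sqrt{\bar f}-\sqrt f)^2$. This gives
$$\Xi\le64\Delta. \tag{7}$$

*Step 4. The compensating function.* On $\{f>0\}$ put
$$r=\frac{\bar f}{f},\qquad x=\frac{S(r-1)}{1-S},\qquad q=\frac{1-\min\{Sr,c\}}{1-S}.$$
On $\Omega_0$ one has $q=\max\{1-x,q_0\}$, where $q_0=(1-c)/(1-S)\in[1/8,1/2]$.

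If $x\le1/2$, then $1/q\le1+x+2x^2$. If $x>1/2$, then $1/q\le8\le1+x+32x^2$. For $r\le4$ use $x^2\le36\theta^{-2}(\sqrt r-1)^2$. For $r>4$ use $x\ge0$ and $1/q\le8\le8(\sqrt r-1)^2$. In all cases
$$1/q\le1+x+C\theta^{-2}(\sqrt r-1)^2 .$$
Since $\int x\,dP_f\le0$ and $m/\theta^2\le4N^2/m$,
$$\Big(\int q^{-1}dP_f\Big)^m\le e^{C\Delta}\quad\text{on }\Omega_0. \tag{8}$$

*Step 5. The second moment.* Let $G=\Omega_0\cap\Omega_1\cap\{\Delta\le\lambda\}$, viewed as a set of pairs $(z,v)$. Put $r_t=f_t/f$ on $\{f>0\}$ and $r_t=0$ elsewhere. On $\Omega_1$ all $f(z_t)$ are positive almost surely. So the measure $P(z\in\cdot\,,G)$ has the following density with respect to $P_f^N$:
$$D(z)=\frac{M!}{m!}\prod_tr_t(z_t)\int\chi_G(z,v)(1-S)^m\,dv .$$
The measure $P(Y\in\cdot\,,G)$ has density $D^-$.

For $y\in\mathcal X^M$ with all $f(y_j)>0$, write
$$W_i(v)=\chi_G\big((y_{i_t})_t,v\big)(1-S)^m\prod_tr_t(y_{i_t}).$$
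Then $D^+(y)=\sum_i\int W_i\,dv$. Lemma 2 gives
$$\sum_i\int W_i\prod_{j\notin i}q(y_j)\,dv\le1,$$
where $q$ is computed from $(y_{i_t})_t$ and $v$. By the Cauchy–Schwarz inequality,
$$D^+(y)^2\le\sum_i\int W_i\prod_{j\notin i}q(y_j)^{-1}dv .$$
Integrate against $P_f^M$. All tuples contribute equally, so Lemma 1 and (8) yield
$$\|D^-\|^2\le\|D^+\|^2\le E\Big[\chi_G\Big(\int q^{-1}dP_f\Big)^m\Big]\le E\big[\chi_Ge^{C\Delta}\big]. \tag{9}$$

*Step 6. Conclusion.* One has $P(Y\in A)\le\|D^-\|P_f^n(A)^{1/2}+P(G^c)$. Together with (6) and (9), this proves (4).

Now take $\lambda=1$. Since $\int D^-dP_f^n=P(G)$, (9) gives
$$\|D^--1\|^2\le E\big[\chi_G(e^{C\Delta}-1)\big]+P(G^c).$$
Also $2d_N\le\|D^--1\|+P(G^c)$. By (6) and (7), inequality (3) follows for $U=\mathcal X$.

If $b=P_f(U)\le1/2$, apply this result to the observations with values outside $U$ replaced by $*$. With $\bar b=\int_U\bar f\,d\mu$, the symbol $*$ adds to the Hellinger integral the term
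$$\big(\sqrt{1-\bar b}-\sqrt{1-b}\big)^2\le8\big(\sqrt{\bar b}-\sqrt b\big)^2\le8\int_U\big(\sqrt{\bar f}-\sqrt f\big)^2d\mu .$$
This proves (3) in the remaining case. ∎

## 4. SHIFTED AND MIXING OBSERVATIONS

From now on $\eta\in(0,1)$ is fixed and may be arbitrarily small.

**Definition 2.** A p.d.f. $f$ on $R^s$ belongs to

(i) the set $\mathcal N_1$ if $\nabla\sqrt f\in L_2$, that is, if its Fisher information is finite;

(ii) the set $\mathcal N_2(L)$ if $\|\nabla\sqrt f\|_2$, $\|\nabla^2\sqrt f\|_2$ and $\|\nabla f^{1/4}\|_4$ do not exceed $L$.

Derivatives are weak and norms refer to Lebesgue measure. The p.d.f. may vanish, and no moments are required.

**Theorem 2.** *Consider the model (1).*

*(i) If $f\in\mathcal N_2(L)$, then*
$$d_N^2\le C_L\,E\min\Big\{1,\ \frac{1+|\sum_tg_t|^2+N\sum_t|g_t|^4}{m}\Big\}. \tag{10}$$
*In particular, suppose that*
$$\sum_tg_t=o_P(\sqrt N),\qquad\sum_t|g_t|^4=o_P(1). \tag{11}$$
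*Then $Y$ is asymptotically i.i.d. for $m=\lceil\eta N\rceil$, and also for some $m=o(N)$.*

*(ii) Let $f\in\mathcal N_1$ be fixed, $m=\lceil\eta N\rceil$, $\sum_t|g_t|^2=O_P(1)$ and $\max_t|g_t|=o_P(1)$. Then $Y$ is locally i.i.d. If also $\sum_tg_t=o_P(\sqrt N)$, it is asymptotically i.i.d.*

*Proof.* Write $\psi=\sqrt f$ and $\langle b(g)\rangle=\sum_tw_tb(g_t)$.

(i) Fix $y$, and put $X=f(y-g)^{1/4}$, $a=f(y)^{1/4}$ and $\delta=\langle(X-a)^4\rangle^{1/4}$. Then
$$0\le\langle X^4\rangle^{1/2}-\langle X^2\rangle\le13\delta^2. \tag{12}$$
Indeed, if $\delta\ge a/2$, the difference is at most $(a+\delta)^2\le9\delta^2$. Otherwise it is at most
$$\frac{\langle(X^2-a^2)^2\rangle}{2\langle X^2\rangle}\le\frac{\delta^2(2a+\delta)^2}{2(a-\delta)^2}\le13\delta^2 .$$

The Sobolev bounds for translations give
$$\int\delta^4dy\le L^4\langle|g|^4\rangle,\qquad \|\langle\psi(\cdot-g)\rangle-\psi\|_2\le L|\langle g\rangle|+\tfrac L2\langle|g|^2\rangle .$$
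Since $\langle X^4\rangle=\bar f(y)$ and $\langle X^2\rangle=\langle\psi(y-g)\rangle$, (12) yields
$$\|\sqrt{\bar f}-\psi\|_2^2\le C_L\big(|\langle g\rangle|^2+\langle|g|^4\rangle\big).$$
Average over $w$, using (2) and $2\sum|g_t|^2\le1+N\sum|g_t|^4$. Then (3) and Jensen's inequality give (10). Under (11) the numerator in (10) is $o_P(N)$, hence $o_P(m)$ for some $m=o(N)$.

(ii) Write $\psi(\cdot-g)=\psi-g'\nabla\psi+e_g$, where $\|e_g\|_2=o(|g|)$ as $g\to0$. Put $\sigma^2=\langle|g|^2\rangle$, which is $O_P(1/N)$. Splitting $g$ into $\langle g\rangle$ and $g-\langle g\rangle$, Minkowski's inequality for $\langle\cdot\rangle$ gives
$$|\sqrt{\bar f}-\psi|\le|\langle g\rangle||\nabla\psi|+\langle e_g^2\rangle^{1/2}+\Big(\sqrt{\psi^2+\sigma^2|\nabla\psi|^2}-\psi\Big).$$
The second term has $L_2$ norm $o_P(N^{-1/2})$. So does the third, by dominated convergence, since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$. Hence
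$$\Delta(U_N)\le C_\eta N|\langle g\rangle|^2\int_{U_N}|\nabla\psi|^2dy+o_P(1).$$
Here $N|\langle g\rangle|^2=O_P(1)$, and the integral tends to zero when $P_f(U_N)\to0$. If $\sum g_t=o_P(\sqrt N)$, then $N|\langle g\rangle|^2=o_P(1)$ by (2). Both assertions follow from (3). ∎

The conditions (11) and the factor $N^2/m$ in Theorem 1 are sharp in the following sense.

**Proposition.** *In the model (1), let $s=1$ and let $f$ be standard normal.*

*(i) Let $a>0$ and $n\ge N/2$. There are shifts for which $z_1,\dots,z_N$ are exactly i.i.d. with a normal p.d.f. $f^{(N)}$, while the total variation distance between $P_f^n$ and $P_{f^{(N)}}^n$ stays away from zero. The shifts can be chosen so that*
$$\Big(N^{-1}E\big|\textstyle\sum g_t\big|^2,\ \sum E|g_t|^4\Big)$$
*tends to either of the pairs $(a,0)$ and $(0,a)$.*

*(ii) If $m\to\infty$ and $m=o(N)$, there are shifts satisfying (11) for which $E\Delta=O(1)$ and $\liminf d_N\ge1/2$.*

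By (i), if either $o_P$ in (11) is relaxed to $O_P$, no transformation of the data can succeed uniformly over the normal p.d.f.'s near $f$. By (ii), the factor $N^2/m$ cannot be replaced by one of smaller order. Part (ii) also shows that shuffling without deletion does not suffice, since deletion can only decrease the distance.

*Proof.* (i) For the first pair take $g_t=\sqrt{a/N}$. For the second take independent, centered, $\mathcal F_0$-measurable normal $g_t$ with variance $\sqrt{a/(3N)}$. By the central limit theorem, the sample mean and the sample second moment, respectively, separate the two product laws.

(ii) Let $g_t=0$ for $t\le N-m$. For the remaining $t$ let $g_t=g\in[0,64/\sqrt m)$, chosen so that
$$\sum_{t\le N-m}z_t+mg\in64\sqrt m\,\mathbb Z .$$
Then (11) holds. With $b=\sum_{t>N-m}w_t$, one has $\int(\bar f-f)^2/f=b^2(e^{g^2}-1)$. By (2), $Eb^2\le2m^2/N^2$, so $E\Delta=O(1)$.

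The sum $\sum Y_j$ differs from a lattice point by the last $m$ noise terms, the $m$ deleted noise terms and the deleted shifts. Its expected distance from the lattice is therefore at most $(2+o(1))\sqrt m$. This distance is at most $8\sqrt m$ with probability at least $3/4-o(1)$.

Under $P_f^n$ the sum is asymptotically uniform modulo the lattice, so the same event has probability tending to $1/4$. ∎

The next result concerns dependence that does not weaken as $t$ grows. Let every $z_t$ have marginal p.d.f. $f$, and let $\mathcal F_j$ be trivial for $j\le0$. Denote by $f_{t|j}$ the conditional p.d.f. of $z_t$ given $\mathcal F_j$. For $\rho>2$ put
$$\gamma_k=\sup_{t,N}\Big(E\int|f_{t|t-k}/f-1|^\rho\,dP_f\Big)^{1/\rho}.$$

**Theorem 3.** *If $\sum_{k\ge1}\gamma_k<\infty$ for some $\rho>2$ and $m=\lceil\eta N\rceil$, then $Y$ is contiguous and locally i.i.d.*

*Proof.* Write
$$f_t/f-1=\sum_{k\ge1}(f_{t|t-k}-f_{t|t-k-1})/f.$$
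For fixed $k$, the terms are martingale differences in $t$ under $P\otimes P_f$, with $L_\rho$ norms at most $2\gamma_k$. Apply the inequalities of Burkholder and Minkowski for fixed $w$, and then average over $w$. This gives
$$E\int|\bar f/f-1|^\rho dP_f\le C\,E\Big(\sum w_t^2\Big)^{\rho/2}\le CN^{-\rho/2}.$$
By Hölder's inequality, $E\Delta(U)\le CP_f(U)^{1-2/\rho}$. So (3) shows that $Y$ is locally i.i.d.

Moreover, $E\Delta\le C$. The inequality $(x-a)_+\le a^{1-\rho}|x|^\rho$ gives $E\Xi\le CN^{1-\rho/2}\to0$. Contiguity follows from (4) by letting first $N$ and then $\lambda$ tend to infinity. ∎

**Remark 1.** Suppose that $f_t\le Kf$ and that the absolute regularity coefficients satisfy $\beta(k)=O(k^{-a})$ with $a>2$, for the natural filtration. Then $\gamma_k^\rho\le2K^{\rho-1}\beta(k)$, and Theorem 3 applies with any $2<\rho<a$.

## 5. ESTIMATION OF $T(y)$

Let $T(y)=f_a^{(\alpha)}(y)/f_b^{(\beta)}(y)$ be a ratio of partial derivatives of $f$. The estimator of Koshkin and Vasil'iev (2002) is a function of two kernel sums, with a compactly supported kernel and a bandwidth $h\to0$. Computed from $Y$, it uses only the observations in a ball of radius $O(h)$ around $y$.

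Whenever $Y$ is locally i.i.d., this estimator therefore has the same limit law as for independent data, under any normalization. This remains true if the bandwidth is selected from the observations in a deterministic shrinking ball that contains all candidate kernel windows. Whenever $Y$ is asymptotically i.i.d., the same holds for every statistic.

Optimality is transferred as well. Fix $\mathcal D\subset\mathcal N_2(L)$ and any decision problem about $f\in\mathcal D$ with loss in $[0,1]$. The loss may depend on $N$, as does $\min\{1,a_N|\hat T-T(y)|^2\}$.

Let $\mathcal R_k$ be the minimax risk over randomized rules based on $k$ i.i.d. observations. Let $\mathcal R_N(\delta)$ be the minimax risk in the model (1), over $f\in\mathcal D$ and all predictable shifts with
$$N^{-1}E\Big|\sum g_t\Big|^2+\sum E|g_t|^4\le\delta .$$

**Corollary.** *For all $1\le m<N$,*
$$\mathcal R_N\le\mathcal R_N(\delta)\le\mathcal R_{N-m}+C_L\sqrt{(1+N\delta)/m}.$$

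*Proof.* Zero shifts are allowed, which gives the first inequality. For the second, apply any rule for $N-m$ i.i.d. observations to $Y$ and use (10). ∎

Thus, when $\delta\to0$, the dependence costs at most $o(N)$ observations and an additive $o(1)$ in risk, in all these problems simultaneously.

## 6. THE P.D.F. OF THE NOISE IN AUTOREGRESSION

In this section $m=\lceil\eta N\rceil$. The i.i.d. noise has a fixed p.d.f. $f$, mean zero and a finite fourth moment. Consider the $s$-dimensional process
$$x_t=\Lambda_1x_{t-1}+\dots+\Lambda_px_{t-p}+\varepsilon_t,\qquad x_t=0\ \ (t\le0).$$
Put $\Lambda=(\Lambda_1,\dots,\Lambda_p)$, $d=sp$ and $X_t=(x_t',\dots,x_{t-p+1}')'$. Then $X_t=AX_{t-1}+B\varepsilon_t$, with the companion matrix $A$ and $B=(I,0,\dots,0)'$.

The eigenvalues of $A$ are called the roots. Let $\bar{\mathcal A}$ be the set of all $\Lambda$ whose roots lie in the closed unit disc. Their multiplicities are unrestricted.

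Compute the least squares estimator $\hat\Lambda$ from $x_1,\dots,x_m$, taking $\hat\Lambda=0$ if it is not unique. The prediction errors
$$z_t=x_{m+t}-\hat\Lambda X_{m+t-1},\qquad 1\le t\le N,$$
have the form (1), with $g_t=(\Lambda-\hat\Lambda)X_{m+t-1}$.

Put $\Gamma_k=\sum_{j<k}A^jBB'(A')^j$, which is nonsingular for $k\ge p$, and $\xi_t=\Gamma_m^{-1/2}X_t$. The next lemma uses the block small-ball method of Simchowitz et al. (2018). For an earlier use of the Cayley–Hamilton theorem in marginally stable prediction, see Tsiamis and Pappas (2020).

**Lemma 3.** *Uniformly in $\Lambda\in\bar{\mathcal A}$, for large $N$:*

*(i) $E|\xi_t|^4\le C$ for $t\le3N$;*

*(ii) $(\Lambda-\hat\Lambda)\Gamma_m^{1/2}=O_P(N^{-1/2})$;*

*(iii) if $\tau\le N/d$ is a positive integer and every root $\zeta$ satisfies $|1-\zeta|\ge4/\tau$, then*
$$E\Big|\sum_{t=m}^{m+N-1}\xi_t\Big|^2\le CN\tau .$$

*Proof.* For $k\ge d$, put $h=\lfloor k/d\rfloor$ and $G_j=A^{jh}\Gamma_h(A')^{jh}$. The Cayley–Hamilton theorem for $A^h$ gives $A^{dh}=\sum_{l<d}c_lA^{lh}$ with $\sum c_l^2\le4^d$. By the Cauchy–Schwarz inequality, in the order of quadratic forms,
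$$G_j\le4^d(G_{j-d}+\dots+G_{j-1})\le4^d\Gamma_{jh},\qquad j\ge d.$$
Since $\Gamma_{(j+1)h}=\Gamma_{jh}+G_j$ and $2k\le4dh$, it follows that $\Gamma_{2k}\le(1+4^d)^{3d}\Gamma_k$. Hence
$$\Gamma_l\le C(l/k)^\nu\Gamma_k,\qquad l\ge k\ge d, \tag{13}$$
with $C$ and $\nu$ depending only on $d$.

The noise covariance is nonsingular. So, for nonrandom vectors $a_j$,
$$E\Big(\sum a_j'\varepsilon_j\Big)^2\ge C^{-1}\sum|a_j|^2,\qquad E\Big(\sum a_j'\varepsilon_j\Big)^4\le C\Big(\sum|a_j|^2\Big)^2. \tag{14}$$
Assertion (i) follows from (13) and (14).

(ii) Put $Z=m^{-1}\sum_{t<m}\xi_t\xi_t'$. When $Z$ is invertible,
$$(\hat\Lambda-\Lambda)\Gamma_m^{1/2}=\Big(m^{-1}\sum_{t<m}\varepsilon_{t+1}\xi_t'\Big)Z^{-1}.$$
The first factor has second moment $O(1/N)$. It remains to show that $\|Z^{-1}\|=O_P(1)$.

Fix an integer $k$ and a unit vector $u$. Take $k$ consecutive blocks of length $2h$, where now $h=\lfloor(m-1)/(2k)\rfloor$. Let $W$ be the sum of $(u'\xi_t)^2$ over the second half of a block. Conditionally on the past at the start of that block, (13) and (14) give
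$$EW\ge C^{-1}mk^{-\nu-1},\qquad EW^2\le C(EW)^2 .$$
The Paley–Zygmund inequality, applied block by block, yields
$$P(u'Zu\le c_1k^{-\nu-1})\le e^{-c_2k}$$
with positive constants $c_1,c_2$.

Also $P(\|Z\|>k)\le C/k$. On $\{\|Z\|\le k\}$, use a net of the unit sphere with mesh $\frac12\sqrt{c_1}\,k^{-\nu/2-1}$. For large $N$ this gives
$$P\big(\lambda_{\min}(Z)\le c_1k^{-\nu-1}/4\big)\le C/k+Ck^{d(\nu/2+1)}e^{-c_2k}.$$
The right side tends to zero as $k\to\infty$.

(iii) Each root satisfies $|\tau^{-1}\sum_{h=1}^\tau\zeta_i^h|\le1/2$. Hence $|1-\zeta_i^{h_i}|\ge1/2$ for some $1\le h_i\le\tau$. The polynomial
$$Q(x)=\prod_{i=1}^d\frac{x^{h_i}-\zeta_i^{h_i}}{1-\zeta_i^{h_i}}=\sum_{j=0}^{d\tau}Q_jx^j$$
satisfies $Q(A)=0$, $Q(1)=1$ and $\sum|Q_j|\le4^d$.

Therefore $\tilde\xi_t=\sum_jQ_j\xi_{t+j}$ is a linear function of $\varepsilon_{t+1},\dots,\varepsilon_{t+d\tau}$, with second moment bounded by (i). It follows that $E|\sum\tilde\xi_t|^2\le CN\tau$. The sums $\sum\tilde\xi_t$ and $\sum\xi_t$ differ only by boundary terms, whose total $L_2$ norm is at most $C\tau$. ∎

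**Theorem 4.** *Let $f\in\mathcal N_1$, and let $Y$ be the subsample of the above prediction errors.*

*(i) If $P_f(U_N)\to0$, then $\sup_{\bar{\mathcal A}}d_N(U_N)\to0$.*

*(ii) If $\omega_N\to\infty$, then $d_N\to0$ uniformly over those $\Lambda\in\bar{\mathcal A}$ whose roots all satisfy $|1-\zeta|\ge\omega_N/N$.*

*Proof.* Take any sequence of parameters in $\bar{\mathcal A}$. Assertions (i) and (ii) of Lemma 3 give $\sum|g_t|^2=O_P(1)$ and $\sum|g_t|^4=O_P(1/N)$.

Under the additional root condition, take $\tau=\lceil4N/\omega_N\rceil=o(N)$. Assertion (iii) then gives $\sum g_t=O_P(\sqrt\tau)=o_P(\sqrt N)$. Theorem 2(ii) applies in both cases. Uniformity follows because the sequence was arbitrary. ∎

The fourth-power condition in (11) also allows infinitely many nuisance parameters. Let $x_t=\sum_{j\ge1}\lambda_jx_{t-j}+\varepsilon_t$ be a scalar stationary process. Assume that
$$\sum_jj^\kappa|\lambda_j|<\infty\ \text{ for some }\kappa>1/2,\qquad 1-\sum_j\lambda_j\zeta^j\ne0\ \text{ for }|\zeta|\le1. \tag{15}$$
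Fit an autoregression of order $p=\lfloor\sqrt N/\ln N\rfloor$ to $x_1,\dots,x_m$ by least squares. Let $Y$ be the subsample of its prediction errors at the times $m+p<t\le m+p+N$.

**Theorem 5.** *If $f\in\mathcal N_2(L)$ and (15) holds, then $Y$ is asymptotically i.i.d.*

*Proof.* By the weighted Wiener lemma, $x_t=\sum_{j\ge0}b_j\varepsilon_{t-j}$ with $\sum j^\kappa|b_j|<\infty$. The spectral density is bounded above and away from zero.

Each entry of the sample covariance matrix has variance $O(1/N)$, uniformly in the lags (Berk, 1974). Since $p^2=o(N)$, the least eigenvalue of that matrix exceeds a positive constant with probability tending to one.

The omitted part $u_t=\sum_{j>p}\lambda_jx_{t-j}$ has $L_4$ norm $O(p^{-\kappa})$. The normal equations therefore give, for $e=(\lambda_j-\hat\lambda_j)_{j\le p}$,
$$|e|=O_P\big(\sqrt{p/N}+p^{-\kappa}\big)=o_P(N^{-1/4}),\qquad\sum_j|e_j|\le\sqrt p\,|e|=o_P(1).$$
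The shift at time $t$ is $g_t=u_t+\sum_{j\le p}e_jx_{t-j}$. Any sum of $N$ consecutive values of $x_t$ has variance $O(N)$. Hence
$$\Big|\sum_tg_t\Big|\le O_P(p^{-\kappa}\sqrt N)+|e|\,O_P(\sqrt{pN})=o_P(\sqrt N).$$

For the fourth powers, note first that $\sum u_t^4=O_P(Np^{-4\kappa})=o_P(1)$. For $t>m$, write $x_t=x_t^++x_t^-$, where $x_t^+$ contains the noise after time $m$.

Conditionally on the past at time $m$, (14) and Young's inequality bound the expectation of $\sum_t(\sum_je_jx_{t-j}^+)^4$ by $CN|e|^4=o_P(1)$. Finally,
$$\sum_t\Big(\sum_je_jx_{t-j}^-\Big)^4\le\Big(\sum_j|e_j|\Big)^4\sum_{k\ge1}(x_{m+k}^-)^4=o_P(1),$$
because $E(x_{m+k}^-)^4=O(k^{-4\kappa})$. Thus (11) holds, and Theorem 2(i) applies. ∎

**Remark 2.** The constructions in Theorems 4 and 5 retain the fraction $(1-\eta)/(1+\eta)+o(1)$ of the observations. They use no knowledge of $f$ or of the coefficients.

## 7. CONCLUSION

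Random deletion and shuffling turn an adapted sample into an almost independent one when a randomly weighted average of its conditional p.d.f.'s is close enough to the target. For regular noise with predictable shifts, the conditions (11) suffice, and neither can be relaxed to boundedness.

The agreement with the independent case, found by Koshkin and Vasil'iev (2002) for kernel ratios, then holds for every procedure applied to the subsample. Under the assumptions of Section 6, this includes the noise of autoregressions of infinite order, and of finite order with multiple roots on the unit circle away from the point 1.

The results transfer distributions and bounded losses. Unbounded losses, such as the untruncated mean square error, need a separate uniform integrability argument. For a root within $O(1/N)$ of the point 1, only the local assertion of Theorem 4 is proved; it covers pointwise kernel estimation of derivative ratios.

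## 8. REFERENCES

Berk, K.N. (1974). 'Consistent autoregressive spectral estimates'. *Ann. Statist.*, **2**, 489–502.

Blanc, G. and G. Valiant (2024). 'Adaptive and oblivious statistical adversaries are equivalent'. arXiv:2410.13548.

Boldin, M.V. (1982). 'Estimation of the distribution of noise in an autoregression scheme'. *Theory Probab. Appl.*, **27**, 866–871.

de Bernardini, D.F., C. Gallesco and S. Popov (2018). 'On uniform closeness of local times of Markov chains and i.i.d. sequences'. *Stochastic Process. Appl.*, **128**, 3221–3252.

Efromovich, S. (2005). 'Estimation of the density of regression errors'. *Ann. Statist.*, **33**, 2194–2227.

Han, Y. and J. Niles-Weed (2024). 'Approximate independence of permutation mixtures'. arXiv:2408.09341.

Hoeffding, W. (1948). 'A class of statistics with asymptotically normal distribution'. *Ann. Math. Statist.*, **19**, 293–325.

Kabanov, Yu.M., R.Sh. Liptser and A.N. Shiryaev (1986). 'On the variation distance for probability measures defined on a filtered space'. *Probab. Theory Related Fields*, **71**, 19–35.

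Kallenberg, O. (2002). *Foundations of modern probability*, 2nd ed. Springer, New York.

Koshkin, G. and V. Vasil'iev (2002). 'Nonparametric ratio estimation of a multivariate density derivatives from dependent observations'. In: *Proc. 15th IFAC World Congress*, Barcelona, Spain.

Masry, E. (1991). 'Multivariate probability density deconvolution for stationary random processes'. *IEEE Trans. Inform. Theory*, **37**, 1105–1115.

Neumann, M.H. (1998). 'Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations'. *Ann. Statist.*, **26**, 2014–2048.

Popov, S. and A. Teixeira (2015). 'Soft local times and decoupling of random interlacements'. *J. Eur. Math. Soc.*, **17**, 2545–2593.

Robinson, P.M. (1986). 'Nonparametric estimation from time series residuals'. *Cahiers Centre Études Rech. Opér.*, **28**, 197–202.

Simchowitz, M., H. Mania, S. Tu, M.I. Jordan and B. Recht (2018). 'Learning without mixing: towards a sharp analysis of linear system identification'. In: *Proc. 31st Conference on Learning Theory*, 439–473.

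Tran, L.T. (1990). 'Kernel density estimation on random fields'. *J. Multivariate Anal.*, **34**, 37–53.

Tsiamis, A. and G.J. Pappas (2020). 'Online learning of the Kalman filter with logarithmic regret'. arXiv:2002.05141.
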